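# An Exponential Lower Bound for Greedy-GQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy-GQ is the standard convergent alternative to off-policy Q-learning with linear function approximation. Its known finite-time bounds require a smoothed target policy, and they become vacuous as that policy approaches the greedy one. We prove that the algorithm itself is at fault. For every large $n$ we construct a two-step linear MDP whose size and condition number are polynomial in $n$. Its projected Bellman error has no spurious stationary point, and Q-learning solves it with polynomially many samples. With high probability, Greedy-GQ keeps a constant error on this MDP for $2^n$ samples. The same MDP works for every nonincreasing step-size schedule, every faster schedule for the auxiliary weights and every initialization in the unit ball, under both i.i.d. and Markovian sampling. The result extends to softmax policies, and shows that the trade-off between greediness and convergence rate suggested by earlier upper bounds cannot be removed.

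## I. Introduction

Off-policy reinforcement learning (RL) seeks a good policy from data collected by another policy. When action values are approximated linearly, Q-learning can diverge [1]. Gradient temporal difference methods [2] avoid divergence by descending the mean squared projected Bellman error (MSPBE). Greedy-GQ [3] extends this idea to control. Its cost per sample is linear in the number of features, and it converges asymptotically under regularity conditions.

Several works have studied how many samples Greedy-GQ needs [4]–[7]. For the single-sample algorithm, Wang, Zhou and Zou [7] bound the squared gradient norm of the MSPBE by $O(1/\sqrt T)$ after $T$ i.i.d. samples, and by $O(\log T/\sqrt T)$ after $T$ Markovian samples. These analyses replace the greedy target policy by a smooth one, such as softmax with inverse temperature $\sigma$. Their constants grow polynomially in $\sigma$, which suggests a trade-off between speed and policy quality [7]. For the original algorithm, where $\sigma=\infty$, they give no bound.

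A basic question therefore remains. Suppose that the features represent the MDP exactly, the data cover them well, and the only stationary point of the MSPBE is the optimal one. Does Greedy-GQ find that point with polynomially many samples? This paper shows that it does not, even on problems that Q-learning solves quickly.

### A. Main Challenges and Contributions

We construct an MDP of size $\mathrm{poly}(n)$ that is free of the usual sources of difficulty (Theorem 1). We then prove that Greedy-GQ needs more than $2^n$ samples on it (Theorem 2). To our knowledge, this is the first superpolynomial lower bound for Greedy-GQ on a well-conditioned linear MDP. It also implies that any $1/\sqrt T$ bound for the softmax algorithm must contain a factor $\sigma^{1/2-o(1)}$ (Corollary 1).

There are two main difficulties. First, the continuous-time limit used in asymptotic analyses converges quickly on our MDP. The failure must come from the finite step-size, and it must remain strong when that step-size is exponentially small. Second, the step-sizes are chosen after the MDP, so the construction cannot be tuned to them. We address both with a chain of rotating pairs of weights, one at each dyadic scale. The chain converts sampling noise at the scale of the current step into steady motion at the largest scale.

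### B. Related Work

**Gradient methods for control.** Finite-time analysis of Greedy-GQ began in [4]. Mini-batch, variance-reduced and nested-loop versions were studied in [5], [6] and [7], respectively. All of these results are upper bounds for smooth policies. The nonsmooth geometry of the unprojected control residual is studied in [8].

**Negative results for value-based methods.** Known examples show divergence [1], convergence to a bad policy [9], or several solutions of the projected Bellman equation [10]. The exponential lower bounds of [11], [12] apply to all algorithms, and use features that are not closed under Bellman backups. Linear MDPs are closed under backups and can be solved efficiently [13], [14]. Our result concerns one algorithm on an easy problem, as does the lower bound for policy iteration in [15].

**Nonsmooth and noisy dynamics.** Subgradient methods can cycle on pathological Lipschitz functions [16], and strong oracle lower bounds are known for nonsmooth stationarity [17], [18]. For the greedy policy, our objective has a polynomial-size piecewise quadratic description and is gradient dominated. We borrow two ideas. Anisotropic noise can create circulation in a gradient system, as in the Brownian gyrator [19] and in stochastic gradient descent [20]. Also, a smooth function can be written as a difference of convex functions [21].

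## II. Preliminaries

### A. Markov Decision Process

We consider finite MDPs $(\mathcal S,\mathcal A,\mathsf P,r,\gamma)$ with a fixed discount factor $\gamma\in(0,1)$, rewards in $[-1,1]$ and optimal action-value function $Q^*$. A *two-step* MDP reaches an absorbing terminal state, with zero reward, within two steps. An episode consists of two steps from the initial distribution. The behavior policy is uniform over $\mathcal A$, and $\mu$ denotes the law of a uniformly chosen step of an episode.

In the *i.i.d. setting*, the transitions $(s_t,a_t,r_t,s'_t)$ are drawn independently from $\mu$. In the *Markovian setting*, they are the consecutive steps of independent episodes.

### B. Linear Function Approximation

Let $Q_\theta(s,a)=\phi_{s,a}^\top\theta$, where $\phi_{s,a}\in\mathbb R^N$ and $\|\phi_{s,a}\|\le1$. The terminal state has zero features. Let $C=\mathbb E_\mu[\phi\phi^\top]$, with smallest eigenvalue $\lambda$.

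The MDP is *linear* if $r(s,a)$ and $\mathsf P(s'|s,a)$, for each nonterminal $s'$, are linear functions of $\phi_{s,a}$. The Bellman backup of every $Q_\theta$ is then linear in the features, and $Q^*=Q_{\theta^*}$ for some $\theta^*$.

### C. Greedy-GQ Algorithm

Let $\pi_\theta(a|s)\propto e^{\sigma Q_\theta(s,a)}$, $\bar V_s(\theta)=\sum_a\pi_\theta(a|s)Q_\theta(s,a)$ and $\hat\phi_s(\theta)=\nabla\bar V_s(\theta)$. For $\sigma=\infty$, the policy is greedy and $\hat\phi_s(\theta)$ is the feature of any maximizing action. With $\phi_t=\phi_{s_t,a_t}$ and $\delta_t=r_t+\gamma\bar V_{s'_t}(\theta_t)-\phi_t^\top\theta_t$, the algorithm is

$$
\theta_{t+1}=\theta_t+\alpha_t\big(\delta_t\phi_t-\gamma(\phi_t^\top\omega_t)\hat\phi_{s'_t}(\theta_t)\big),\qquad
\omega_{t+1}=\omega_t+\beta_t(\delta_t-\phi_t^\top\omega_t)\phi_t. \tag{1}
$$

Its objective is the MSPBE $J(\theta)=\mathbb E_\mu[\delta\phi]^\top C^{-1}\mathbb E_\mu[\delta\phi]$, where $\delta$ is evaluated at $\theta$. Where $J$ is not differentiable, $\nabla J$ denotes any Clarke subgradient. Q-learning is the update $\theta_{t+1}=\theta_t+\alpha_t\delta_t\phi_t$ with $\sigma=\infty$.

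## III. Finite-Time Lower Bound for Greedy-GQ

### A. Technical Assumptions

**Assumption 1 (Step-sizes).** The step-sizes are deterministic, $\alpha_t$ is nonincreasing, and $0<\alpha_t\le\beta_t\le1$.

This covers constant and diminishing step-sizes, on one timescale or two. They may be tuned with full knowledge of the MDP. Some lower bound on $\beta_t$ is necessary, since $\beta_t=0$ and $\omega_0=0$ turn the greedy algorithm into Q-learning.

**Assumption 2 (Initialization).** $\|\theta_0\|\le1$ and $\|\omega_0\|\le1$.

### B. Lower Bound and Sample Complexity

There is a constant $\kappa$ such that the next two theorems hold for all sufficiently large $n$. The MDP $\mathcal M_n$ is defined in Section IV.

**Theorem 1.** *$\mathcal M_n$ is a two-step linear MDP with the following properties.*

*(a) $|\mathcal S|$, $|\mathcal A|$, $N$, $1/\lambda$ and $\|\theta^*\|$ are at most $n^\kappa$.*

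*(b) For every $\sigma\in(0,\infty]$, $J$ has exactly one zero, and $\|\nabla J(\theta)\|^2\ge n^{-\kappa}J(\theta)$ for all $\theta$. For $\sigma=\infty$ the zero is $\theta^*$.*

*(c) In the i.i.d. setting, for $T\ge n^\kappa$ and $\|\theta_0\|\le1$, Q-learning with step-size $2\log T/(\lambda T)$ satisfies $\mathbb E\|\theta_T-\theta^*\|^2\le n^\kappa\log T/T$.*

*(d) One third of the episodes start at a state $d$ where one action $a^*$ has $Q^*(d,a^*)=1$ and every other action has value at most $1/2$.*

**Theorem 2.** *Run Greedy-GQ on $\mathcal M_n$ under Assumptions 1 and 2, with $\sigma=\infty$ or any $\sigma\ge n^\kappa2^n$. In both the i.i.d. and Markovian settings, with probability at least $1-2^{-n}$,*

$$
Q_{\theta_t}(d,a^*)\le0.1\quad\text{and}\quad\|\nabla J(\theta_t)\|^2\ge n^{-3\kappa}\qquad\text{for all }t\le2^n. \tag{2}
$$

*On the same event, (2) holds for every convex combination of these iterates. Moreover, $\pi_{\theta_t}$ loses at least $1/7$ in expected return at every $t\le2^n$ for which $\sum_{u<t}\alpha_u\ge n^\kappa$.*

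Theorem 2 is proved in Appendix A, and Theorem 1 in Appendix B.

**Corollary 1.** *Let $\hat\theta$ be an iterate, a random iterate or an average of the first $T$ iterates, under Assumptions 1 and 2. Let $\Pi$ be a polynomial in $|\mathcal S|,|\mathcal A|,N,1/\lambda,\|\theta^*\|$ and $\log T$, and let $b>0$.*

*(a) For the greedy policy, the bound $\mathbb E\|\nabla J(\hat\theta)\|^2\le\Pi\,T^{-b}$ cannot hold on all two-step linear MDPs.*

*(b) If $\mathbb E\|\nabla J(\hat\theta)\|^2\le\Pi\,\sigma^aT^{-b}$ holds on all such MDPs for all finite $\sigma\ge1$, then $a\ge b$.*

*Proof.* Take $\mathcal M_n$ and $T=2^n$, with $\sigma=\infty$ in (a) and $\sigma=n^\kappa2^n$ in (b). The left side is at least $n^{-3\kappa}/2$. The right side is exponentially small in (a), and also in (b) if $a<b$. ∎

### C. Discussion on Technical Challenges

The construction combines three mechanisms.

*Noise turns a rotor.* Consider a pair of weights held near a circle of radius $r$. A kick with radial part $\Delta^\parallel$ and tangential part $\Delta^\perp$ changes its angle by about $\Delta^\perp/r-\Delta^\perp\Delta^\parallel/r^2$. Zero-mean kicks of size $\eta$ with correlated parts therefore move it along the circle by order $\eta^2/r$ per step. This competes with a gradient step only when $r$ is within a polynomial factor of $\eta$.

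*Gears carry the motion to large scales.* We use rotors of radii $1,\frac12,\frac14,\dots$, coupled so that each rim pushes the next larger one. The speed that reaches a final, large wheel is reduced only by the number of gears, which is $O(n)$. Gears much smaller than the current step behave unpredictably. We make the couplings one-way, so that these gears can barely brake the others.

*The wheel sustains the Bellman error.* All these forces come from the correction term in (1), so they vanish when $\omega_t$ does. As the wheel turns, it raises the regression targets of a sequence of states, one after another. Each target rises before its estimate can follow. The resulting error keeps $\omega_t$ large enough to drive the gears.

### D. Discussion on Theoretical Results

In Theorem 2, $\theta_t$ neither diverges nor approaches a stationary point. It circulates in a bounded region. The mechanism stops once the step-size falls below the smallest gear, so there is no conflict with asymptotic convergence.

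The episodic form is inessential in the i.i.d. setting. Let the terminal state restart with probability $1/2$, and choose its reward so that its optimal value stays zero. The behavior chain is then uniformly ergodic, as assumed in [7], and $Q^*$ is still linear. Only the constant $q$ in Appendix A changes.

The result is a worst-case one. We make no attempt to reduce $\kappa$, which is very large, so the bound is exponential in a small power of the size of the MDP. The MDP also contains actions whose values differ by exponentially small amounts. The theorem does not cover data-dependent step-sizes or the batched variants in [5]–[7].

## IV. Construction of the MDP

### A. Parameters and Weights

Set

$$
h=n^{-20},\quad D=n^{30},\quad\Lambda=n^{100},\quad P=n^{1000},\quad v=P^{11},\quad R=P^{12},
$$

$$
L=2\pi R/D,\quad\bar\tau=n^6L,\quad\varepsilon=R^{-c_0},\quad\iota=\varepsilon^2,\quad\varsigma=\iota^{10}.
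$$

The symbols $O(\cdot)$ and $\gtrsim$ hide constants that depend only on $\gamma$. The symbol $O_R(\cdot)$ also hides a fixed power of $R$, whose exponent does not depend on $c_0$. We choose $c_0$ so large that each of the finitely many bounds $O_R(\varepsilon)$ below is at most $1/R$. We then take $n$ large.

Let $r_0=R$ and $r_k=2^{1-k}$ for $k\ge1$. Let $K$ be the least index with $r_K\le\varsigma2^{-n}$, so that $K\le2n$. The vector $\theta$ consists of

- a scalar $z$;
- the *wheel* $x_0\in\mathbb R^2$ and the *gears* $x_1,\dots,x_K\in\mathbb R^2$, together denoted by $x$;
- two scalars $\theta_j^+,\theta_j^-$ for each *channel* $j\in\mathbb Z/D\mathbb Z$.

Let $(\rho_k,\psi_k)$ be polar coordinates of $x_k$. They are centered at $(-R,0)$ for the wheel and at the origin for the gears. Put $S_k=r_k\psi_k$ and $y=S_0/L$. One turn of the wheel increases $y$ by $D$. We write $x_k^{(1)}$ for the first coordinate of $x_k$.

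### B. Gadgets

Fix smooth functions with the following properties.

- $\chi,\chi_0$ take values in $[0,1]$. The first equals $1$ on $[\frac34,\frac54]$ and is supported in $[\frac12,\frac32]$. The second equals $1$ on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$.
- $c,p$ take values in $[0,1]$. The first is supported in $[-1,1]$, and its integer translates sum to $1$. The second is supported in $[-3,3]$, equals $1$ on $[-2,2]$, and is nondecreasing on $(-\infty,2]$.
- $\Gamma$ is $2\pi$-periodic, with $\Gamma(0)=0$, $-h\le\Gamma'\le1$, $\Gamma'=1$ on $[0,h]$, and $\Gamma''=O(1/h)$.
- $w$ satisfies $|w|,|w'|\le1$, $w''=O(1/h)$, and $w'(\rho)=\operatorname{sign}(\rho-1)$ for $h/2\le|\rho-1|\le h$.
- $u_k$ takes values in $[-1,1]$, is supported in $[r_K/8,3]$, and satisfies $(\rho-r_k)u_k(\rho)\ge0$ and $u_k'(\rho)=O(1/(h\rho))$. It equals $-1$ on $[r_K/4,(1-h)r_k]$ and $1$ on $[(1+h)r_k,2]$.

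A smooth dyadic partition of unity splits $u_k$ into $O(n)$ pieces $u_{k,l}$ supported in $[2^{-l-1},2^{-l+1}]$. Define the *window* and the *pulse* of channel $j$ by

$$
c_j=\chi(\rho_0/R)\sum_{I\equiv j}c(y-I),\qquad p_j=\chi(\rho_0/R)\sum_{I\equiv j}p(y-I)^2,
$$

where $I$ runs over the integers congruent to $j$ modulo $D$. Then $c_j\le p_j$, and at most two windows are nonzero at any point.

Let $A_k=1-k^2/(3n)^2$. The gadgets are listed below, with $1\le k\le K$.

| Gadget | Function $f_i(x)$ | Scale $\ell_i$ | Type |
|---|---|---|---|
| coupling $k$ | $r_kA_k\,\chi(\frac{\rho_k}{r_k})\chi(\frac{\rho_{k-1}}{r_{k-1}})\,\Gamma(\frac{S_k-S_{k-1}}{r_k})$ | $r_k$ | potential |
| rail $(k,l)$ | $-P^5\int_{\rho_k}^\infty u_{k,l}$ | $2^{-l}$ | potential |
| wheel rail | $w(\rho_0/R)$ | $1$ | potential |
| motor $(k,e)$, $e=0,1,2,3$ | $r_kP^3\chi(\frac{\rho_k}{r_k})\cos(\psi_k-P\frac{\rho_k}{r_k}+\frac{e\pi}2)$ | $r_k$ | noise |
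| kicker $k$ | $P^5x_k^{(1)}\chi_0(\rho_k/r_k)$ | $r_k$ | noise |

The couplings are single-valued because $r_{k-1}/r_k$ is an integer. We add one more gadget, the *clock*, of scale $1$. There are $M=O(n^2)$ gadgets in total. Let $f$ be the sum of the potential gadgets, so that $|f|=O(nP^5)\le v/100$. For a channel $j$ and a sign $b=\pm1$, put

$$
G_{j,b,i}=\begin{cases}b\,c_jf_i&\text{for a potential gadget},\\ c_jf_i&\text{for a noise gadget},\\ b\,v\,p_j&\text{for the clock}.\end{cases}
$$

Gadget $i$ involves the wheel and at most two gears. Let $\xi$ consist of $x_0/R$ and of $x_k/\ell_i$ for those gears. Then $G_{j,b,i}=\ell_ig(\xi)$, where $g$ is smooth and supported in the ball of radius $10$.

Let $\Lambda_i\ge1$ bound $g$ and its first two derivatives for all $j,b$. We can take $\Lambda_i=O(n^{60})$ for couplings $k\ge2$, $\Lambda_i=O(n^{60}P^5)$ for rails, motors and kickers, and $\Lambda_i\le R^3$ in all cases. The four motors of a gear receive the same $\Lambda_i$. With $\zeta=(z,\xi)$, define the positively homogeneous function

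$$
\Phi_{j,b,i}(\zeta)=c_*\Lambda_i\|\zeta\|+z\,g(\xi/z)\,\mathbf 1_{\{z>0\}}, \tag{3}
$$

where $c_*$ is an absolute constant fixed in Lemma 1.

### C. States, Features and Rewards

Let $\nu_1^2=(2K+1)\gamma^2\iota^2v/(DM^2)$ and $\nu_2^2=\gamma^2\iota^2v/(100\bar\tau M^2)$. We specify features through the linear functions $Q_\theta(s,a)$.

1. The state $d$ has an action $a^*$ with $Q_\theta=x_0^{(1)}/R$, and another with $Q_\theta=z/2$.
2. There are $2K+1$ *anchor* states. One has $Q_\theta=z$. Each of the others has $Q_\theta$ equal to $\nu_1$ times one coordinate of one gear.
3. There are $2D$ states $(j,b)$, with $Q_\theta=\theta_j^++b\nu_2\theta_j^-$.
4. There are $2DM$ states $(j,b,i)$. Each has one action for every point $\zeta'$ of an $\varepsilon$-net of the unit sphere, with $Q_\theta=\iota\ell_i\langle\nabla\Phi_{j,b,i}(\zeta'),\zeta\rangle$. The net has $O(\varepsilon^{-6})$ points.

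At states of types 2 and 3 all actions are identical. At states of types 1 and 4 we add *null* actions with zero features. We choose $|\mathcal A|=O(\iota^{-3}\varepsilon^{-6})$ so that at most a fraction $\iota^3$ of the actions at these states are not null.

An episode starts with equal probability in a state of type 1, 2 or 3, uniformly within the type. State $(j,b)$ gives reward zero and moves to $(j,b,i)$ with $i$ uniform. Every other state moves to the terminal state. Its rewards are the values of $Q_\theta(s,a)$ at

$$
z=1,\qquad x_0=(R,0),\qquad x_1=\dots=x_K=0. \tag{4}
$$

Finally, multiply all features by $\varsigma$ and keep the rewards unchanged. This defines $\mathcal M_n$.

## V. Conclusion

Greedy-GQ can need exponentially many samples on a well-conditioned two-step linear MDP that Q-learning solves efficiently. The correction term that was introduced to ensure convergence causes the delay. Thus a benign MSPBE landscape and an asymptotic convergence theorem do not imply polynomial sample complexity, and the smoothness assumptions in the existing finite-time analyses reflect a real limitation of the algorithm.

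## Appendix A. Analysis for Greedy-GQ

Running (1) with features $\varsigma\phi$ is equivalent to running it with features $\phi$, weights $\varsigma\theta,\varsigma\omega$ and step-sizes $\varsigma^2\alpha_t,\varsigma^2\beta_t$. We therefore use the unscaled features, and assume $\alpha_t\le\beta_t\le\varsigma^2$ and $\|\theta_0\|,\|\omega_0\|\le\varsigma$.

A *round* is one sample in the i.i.d. setting and one episode in the Markovian setting. In this appendix $t\le2^n$ counts rounds, and $\alpha_t,\beta_t$ are the step-sizes of the first sample of the round. In each round, independently of the past, each of the state types 1, 2 and 3 occurs with probability $q$. Here $q=1/6$ in the i.i.d. setting and $q=1/3$ in the Markovian setting.

We write $\Delta$ for the change during a round and $\mathbb E_t$ for expectation given the past. Angles are lifted to $\mathbb R$ along the trajectory, with $\psi_0$ initially near zero.

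### A. Two Basic Lemmas

Let $V_{j,b,i}=\bar V_{(j,b,i)}/\iota$ and $\nabla V_{j,b,i}=\hat\phi_{(j,b,i)}/\iota$. These depend only on $(z,x)$.

**Lemma 1.** *We have $\|\nabla V_{j,b,i}\|=O_R(1)$ everywhere. If $|z|\le2$ and $\|x\|=O(R)$, then $V_{j,b,i}=\ell_i\Phi_{j,b,i}+O_R(\varepsilon)$. If $z\ge1/2$, then $\nabla V_{j,b,i}=\nabla_{(z,x)}(\ell_i\Phi_{j,b,i})+O_R(\varepsilon)$.*

*Proof.* Let $\hat g$ be the second term of (3). It is smooth away from the origin because $g$ has bounded support. On $\frac12\le\|\zeta\|\le1$, it and its first two derivatives are $O(\Lambda_i)$. For unit vectors, Euler's identity and Taylor's theorem give $|\hat g(\zeta)-\langle\nabla\hat g(\zeta'),\zeta\rangle|=O(\Lambda_i\|\zeta-\zeta'\|^2)$. For the Euclidean norm, the same difference equals $\|\zeta-\zeta'\|^2/2$. Thus, for $c_*$ large and all unit $\zeta,\zeta'$,

$$
\Phi(\zeta)\ge\Lambda_i,\qquad\Lambda_i\|\zeta-\zeta'\|^2\le\Phi(\zeta)-\langle\nabla\Phi(\zeta'),\zeta\rangle\le c_*\Lambda_i\|\zeta-\zeta'\|^2. \tag{5}
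$$

By homogeneity, $\max_aQ_\theta/\iota=\ell_i\Phi(\zeta)-O(\Lambda_i\ell_i\|\zeta\|\varepsilon^2)$.

Let $o_a=\max_{a'}Q_\theta(s,a')-Q_\theta(s,a)$. Since $\ell_i\gtrsim\varsigma2^{-n}$, a large $\kappa$ gives $2n/(\sigma\iota\ell_i)\le\varepsilon^2$. If $z\ge1/2$, then (5) shows that an action with $o_a\le n/\sigma$ is not null, and that its net point is within $O(\varepsilon)$ of $\zeta/\|\zeta\|$. Its feature divided by $\iota$ is therefore within $O(\Lambda_i\varepsilon)$ of $\nabla_{(z,x)}(\ell_i\Phi)$. Here we used that the linear map $(z,x)\mapsto\ell_i\zeta$ has norm $O(1)$. This proves the lemma for $\sigma=\infty$.

For finite $\sigma$, we have $\pi_a\le e^{-\sigma o_a}$, so $\sum_a\pi_a\sigma o_a\le\log|\mathcal A|\le n$. Hence $\bar V$ is within $n/\sigma$ of the maximum. Moreover,

$$
\hat\phi=\sum_a\pi_a\big(1+\sigma(Q_\theta(s,a)-\bar V)\big)\phi_{s,a}. \tag{6}
$$

The weights in (6) sum to $1$. Their absolute values are at most $\pi_a(1+n+\sigma o_a)$, and sum to at most $1+2n$. Actions with $\sigma o_a>n$ have total absolute weight at most $|\mathcal A|(1+2n)e^{-n}\le\varepsilon$. The claims follow. ∎

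**Lemma 2.** *Let $Z_t$ be adapted, and let $H>0$ and $\vartheta_t>0$ be deterministic. Call round $u$ regular if, given the past, $|\Delta Z_u|\le H\vartheta_u$ surely. With probability at least $1-10^{-n}$, the following hold for all intervals $[s,t)$ of regular rounds, all $\mathsf c\in(0,H]$ and all $\mathsf d,\bar z\in\mathbb R$. Put*

$$
\Sigma=\sum_{s\le u<t}\vartheta_u,\qquad E=\frac{5nH^2}{\mathsf c}\max_{s\le u<t}\vartheta_u.
$$

*(a) If $\mathbb E_u\Delta Z_u\le\mathsf d\vartheta_u$ throughout, then $Z_t-Z_s\le(\mathsf d+\mathsf c/2)\Sigma+E$.*

*(b) If $\mathbb E_u\Delta Z_u\le-\mathsf c\vartheta_u$ whenever $Z_u>\bar z$, then $Z_t\le\max\{\bar z,Z_s-\mathsf c\Sigma/2\}+E$.*

*(c) If $Z_s\le\bar z$, and $\mathbb E_u\Delta Z_u\le-\mathsf c\vartheta_u$ whenever $Z_u\in[\bar z,\bar z+E]$, then $Z_t\le\bar z+E$.*

*Proof.* Apply the Azuma–Hoeffding inequality to the centered increments of the regular rounds. Their sum over a fixed interval exceeds $H(8n\sum\vartheta_u^2)^{1/2}$ with probability at most $e^{-4n}$. This threshold is at most $\mathsf c\Sigma/2+4E/5$. A union bound over at most $4^n$ intervals proves (a), with $4E/5$ in place of $E$.

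For (b), apply this estimate starting just after the last round with $Z_u\le\bar z$, or from $s$ if there is none. The omitted step is at most $E/5$. For (c), apply (b) up to the first time that $Z$ would exceed $\bar z+E$. ∎

We apply Lemma 2 to polynomially many triples $(Z,H,\vartheta)$, fixed in advance. From now on we work on the event that all its conclusions hold, which has probability at least $1-2^{-n}$. Unless other values are stated, we use $H\le\iota^{-4}$, $\mathsf c\ge\iota^2$ and $\vartheta_u\le\varsigma^2$. We call such an application *coarse*. It has $E\le\iota^2$.

### B. The Dynamics

Define normalized variables and a normalized time by

$$
\phi_{(j,b)}^\top\theta=\frac{\gamma\iota v}M(U_j+bY_j),\qquad\phi_{(j,b)}^\top\omega=\frac{\gamma\iota v}M(X_j+bW_j),
$$

$$
V_j^+=\frac1{2v}\sum_{b,i}V_{j,b,i},\qquad V_j^-=\frac1{2v}\sum_{b,i}bV_{j,b,i},
$$

$$
N_0=\frac{DM}q,\qquad\eta_t=\frac{q\gamma^2\iota^2v}{DM^2}\alpha_t,\qquad\tau_t=\sum_{u<t}\eta_u.
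$$

The *duration* of an interval is its increase in $\tau$. The remaining coordinates of $\omega$ never affect $\theta$, because $\hat\phi=0$ at the terminal state.

Let $t_0$ be the first round with $\tau_t\ge\varepsilon$, and $t^\dagger$ the first with $\eta_t<r_K$. For an integer $I\ge1$, let $t_I$ be the first round after $t_0$ with $y_t\ge I$. For $I<0$ put $t_I=t_0$. Any of these times may be infinite. We monitor the bounds

$$
|z|\le2,\quad\|x_0\|\le4R,\quad\|x_k\|\le5\ \ (k\ge1),\quad|U_j|,|X_j|,|Y_j|,|W_j|\le3B. \tag{B}
$$

Here $B=O_R(1)$ is at least $10$ and bounds $|V_j^\pm|$ on this range of $(z,x)$. For $t_0\le t\le t^\dagger$ we also monitor

- (W1) $|\rho_0-R|\le hR$;
- (W2) $y_t\ge\max_{t_0\le u\le t}y_u-n^{-12}$;
- (W3) $\tau_t-\tau_{t_I}\le2\bar\tau+1$ whenever $t_I\le t<t_{I+1}$.

**Until the final step of the proof, we consider only rounds before the first violation of these conditions.**

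Substituting the features into (1) gives

$$
\begin{aligned}
\mathbb E_t\Delta U_j&=\tfrac{q\alpha_t}D(V_j^+-U_j),&\mathbb E_t\Delta X_j&=\tfrac{q\beta_t}D(V_j^+-U_j-X_j),\\
\mathbb E_t\Delta Y_j&=\tfrac{\eta_t}{100\bar\tau}(V_j^--Y_j),&\mathbb E_t\Delta W_j&=\tfrac{\beta_t}{\alpha_t}\tfrac{\eta_t}{100\bar\tau}(V_j^--Y_j-W_j).
\end{aligned} \tag{7}
$$

Each increment is at most $O_R(1)$ times the leading coefficient in its equation. That coefficient serves as $\vartheta_t$ in Lemma 2.

The weights $(z,x)$ change in three ways.

1. A transition to $(j,b,i)$ has probability $1/(2N_0)$ and contributes $-\eta_tN_0(X_j+bW_j)\nabla V_{j,b,i}$.
2. The anchors contribute $q\alpha_t(1-z)/(2K+1)$ to $\mathbb E_t\Delta z$, and $-\eta_tx_k$ to $\mathbb E_t\Delta x_k$ for $k\ge1$. They move $z$ by at most $\alpha_t|1-z|$, and a gear by $O(n\eta_t)$.
3. A *disturbance* is an update at a non-null action of $d$ or of some $(j,b,i)$. It has probability at most $\iota^3$. It moves $(z,x_0)$ by $O_R(\alpha_t)$ and $x_1$ by $O_R(\eta_t)$. At $(j,b,i)$, both the feature and the TD error are $O(\iota\Lambda_i)$. A gear $k\ge2$ therefore moves by $O(\alpha_t\iota^2n^{120}P^{10})\le\eta_t$.

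In particular, $\|\Delta x\|\le\iota^{-3}\eta_t$, and disturbances contribute $O_R(\iota\eta_t)$ in expectation.

**Lemma 3.** *(a) At all times, $-\iota\le z\le1+2\iota$, $|U_j|\le B+2$, $|X_j|\le2B+4$, $-O_R(\varepsilon)\le Y_j\le1.2$ and $|W_j|\le3$.*

*(b) For $t\le t_0$, we have $\|x\|,|Y_j|=O_R(\varepsilon)$ and $W_j\ge-O_R(\varepsilon)$.*

*(c) For $t\ge t_0$, we have $|z-1|\le2\iota$, $|X_j|\le\varepsilon$ and $|V_j^--p_j|\le p_j/100+O_R(\varepsilon)$.*

*Proof.* Initially $z,x,U_j,X_j,Y_j,W_j$ all have size at most $\iota^2$. We have

$$
\mathbb E_t\Delta z=\frac{q\alpha_t(1-z)}{2K+1}+O_R(\iota^2\alpha_t).
$$

Lemma 2(b), applied to $\pm(z-1)$ with threshold $\iota$, gives the range of $z$. It also gives $|z-1|\le2\iota$ once $\sum\alpha_u$ exceeds $O(n/\iota)$.

From then on $\mathbb E_t|\Delta V_j^+|=O_R(\iota\alpha_t)$. Apply Lemma 2(b) to $\pm(U_j-V_j^+)$ with threshold $\varepsilon/4$, and then to $\pm X_j$ with threshold $\varepsilon/2$. After $\sum\alpha_u$ has grown by a further $O_R(1/\varepsilon)$, we obtain $|X_j|\le\varepsilon$. These stages have total duration $O_R(\iota)<\varepsilon$, so they end before $t_0$.

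The norm terms of (3) and the noise gadgets cancel in $V_j^-$. By Lemma 1,

$$
V_j^-=z\,\big(p_j+c_jf/v\big)(x/z)\,\mathbf 1_{\{z>0\}}+O_R(\varepsilon).
$$

The first term is $O_R(1)$-Lipschitz in $z$, and $|c_jf/v|\le p_j/100$. This completes (c). It also shows that $-O_R(\varepsilon)\le V_j^-\le1.1$ at all times. The rest of (a) follows from (7) and Lemma 2(b).

Up to $t_0$, the duration is at most $2\varepsilon$, and the mean increments of $x$ and $Y_j$ are $O_R(\eta_t)$. Lemma 2(a) bounds both by $O_R(\varepsilon)$. Then $V_j^--Y_j\ge-O_R(\varepsilon)$, and Lemma 2(b) gives the bound on $W_j$. ∎

For $t\ge t_0$, Lemmas 1 and 3 show that a transition to $(j,b,i)$ moves $x$ by

$$
-\eta_tN_0\,bW_j\big(\mathbf n_i+\nabla G_{j,b,i}(x)\big)+O_R(\varepsilon\eta_t). \tag{8}
$$

Here $\mathbf n_i$ is the $x$-gradient of $c_*\Lambda_i\ell_i\|\zeta\|$. It does not depend on $j$ or $b$, and it is the same for the four motors of a gear. Its component in a gear $x_k$ is *radial*, with size $O(\Lambda_i\min\{1,\rho_k/\ell_i\})$. A gear that is not involved in gadget $i$ does not move.

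Let $m=\sum_jW_jc_j$, so that $|m|\le3$. Define the *tensions*

$$
\mathcal T_k=A_k\,\chi\Big(\frac{\rho_k}{r_k}\Big)\chi\Big(\frac{\rho_{k-1}}{r_{k-1}}\Big)\Gamma'\Big(\frac{S_k-S_{k-1}}{r_k}\Big)\in[-h,A_k],
$$

with $\mathcal T_0=\mathcal T_{K+1}=0$. Then $\partial f/\partial\psi_k=r_k(\mathcal T_k-\mathcal T_{k+1})$ for $0\le k\le K$.

**Lemma 4.** *For $t\ge t_0$ and $k\ge1$, we have $\rho_k\le4$ and*

$$
\mathbb E_t\Delta x_k=-\eta_t\big(m\nabla_{x_k}f+x_k+O_R(\varepsilon)\big). \tag{9}
$$

*If also $t\le t^\dagger$, then*

$$
\mathbb E_t\Delta S_0=\eta_t\big(m\mathcal T_1+O(h)\big),\qquad\mathbb E_t\Delta\rho_0=-\eta_t\Big(\frac mRw'(\rho_0/R)+O_R(\varepsilon)\Big). \tag{10}
$$

*Proof.* Averaging (8) over $b$ cancels $\mathbf n_i$ and the noise gadgets. Its total mean contribution is

$$
-\eta_t\sum_jW_j\nabla(c_jf+vp_j)+O_R(\varepsilon\eta_t).
$$

Adding the anchors gives (9). For $\rho_k>3$ we have $\nabla_{x_k}f=0$, so a coarse application of Lemma 2(b) gives $\rho_k\le4$.

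Under (W1), the only radial dependence on the wheel in this expression is through the wheel rail. Differentiating the windows and pulses contributes a tangential term $O(vD/R)\le h$. Second-order terms in the wheel's polar coordinates are $O(\iota^{-6}\eta_t^2)\le\varepsilon\eta_t$. Since $(R/\rho_0)^2=1+O(h)$, we obtain (10). ∎

### C. The Gear Train

The next lemma says that the gears start themselves, from any configuration, whenever the active channels have enough weight.

**Lemma 5.** *Consider an interval within $[t_0,t^\dagger]$ of duration at least $\bar\tau-1$. Suppose that throughout it, $W_j\ge1/500$ for every $j$ with $c_j>0$. Then $y$ increases by more than $2$ between two rounds of the interval.*

*Proof.* Under (W1) the windows sum to $1$. Both $m$ and $m_2=\sum_jW_j^2c_j^2$ therefore lie between positive absolute constants.

The sequence $\eta_t$ is nonincreasing, and it is at least $r_K$ before $t^\dagger$. Hence there is a power of two $\eta\ge r_K$, and a subinterval of duration at least $\bar\tau/(4n)$, on which $\eta_t\in(\eta/2,\eta]$. We restrict attention to that subinterval.

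Let $k_0$ be the largest integer with $N_0P^7\eta/r_{k_0}\le n^{-3}$. Then $2\le k_0\le K$ and

$$
N_0P^7\eta/r_{k_0}>n^{-3}/2,\qquad\eta/r_k\le P^{-7}\quad(k\le k_0). \tag{11}
$$

By (8), $\|\Delta x_k\|\le\Lambda P^5\eta_t$ for $k\ge2$. Gear $1$ has radius $r_1=1$ and increments $O_R(\eta_t)$. For that gear, the Taylor remainders below are $O_R(\eta_t^2)$ and all applications of Lemma 2 are coarse. We display the estimates for $k\ge2$.

*Step 1: the gears $1\le k\le k_0$ reach their circles.* By (9), the mean radial increment is

$$
-\eta_t\big(mP^5u_k(\rho_k)+O(1)\big). \tag{12}
$$

For $\rho_k\ge3/2$, the couplings vanish and the anchor gives $\mathbb E_t\Delta\rho_k\le-\eta_t$. A coarse application of Lemma 2(b) shows that $\rho_k\le2$ after duration $7$.

For $(1+h)r_k\le\rho_k\le2$, the second-order correction to $\Delta\rho_k$ is at most $\|\Delta x_k\|^2/(2r_k)\le\Lambda^2P^3\eta_t$. Hence $-\mathbb E_t\Delta\rho_k\gtrsim P^5\eta_t$. Use Lemma 2(b) with $H=\Lambda P^5$ and $\mathsf c\gtrsim P^5$. By (11), its error is $O(n\Lambda^2P^5\eta)\le hr_k$. After one more unit of duration, $\rho_k\le(1+2h)r_k$.

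For the lower bound, let $\varrho=\Lambda P^5\eta$, so that $r_K\le\varrho\le\Lambda P^{-2}r_k$. Consider the convex function $Z=(\rho_k^2+\varrho^2)^{1/2}$. If $\varrho\le\rho_k\le(1-h)r_k$, convexity and (12) give $\mathbb E_t\Delta Z\gtrsim P^5\eta_t$.

If $\rho_k<\varrho$, the first-order term is at least $-O(\eta_t)$, and we use the kicker. Choose $j$ with $c_j\ge1/2$. With probability at least $1/(2N_0)$, the round uses kicker $k$ in channel $j$ and has no disturbance. The $x_k$-component of $\mathbf n_i$ is then $o(P^5)$. By (8), $\|\Delta x_k\|\gtrsim N_0P^5\eta_t$, and also $\|\Delta x_k\|\le\varrho$.

On the disc of radius $2\varrho$, the Hessian of $Z$ has eigenvalues at least $1/(12\varrho)$. All other second-order contributions are nonnegative. Thus $\mathbb E_t\Delta Z\gtrsim P^5\eta_t/\Lambda$ in this case as well.

Apply Lemma 2(b) to $-Z$ with threshold $-(1-h)r_k$. Its error is $O(n\Lambda^3P^5\eta)\le hr_k/2$. Since $\rho_k\ge Z-\varrho$, after a total duration of $10$ we have

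$$
|\rho_k/r_k-1|\le2h\qquad(0\le k\le k_0) \tag{13}
$$

for the rest of the subinterval.

*Step 2: noise produces a forward drift.* Split $\Delta x_k$ into its radial and tangential parts. Then

$$
\Delta\psi_k=\arctan\frac{\Delta^\perp}{\rho_k+\Delta^\parallel}
=\frac{\Delta^\perp}{\rho_k}-\frac{\Delta^\perp\Delta^\parallel}{\rho_k^2}+O\Big(\frac{|\Delta^\perp|\,\|\Delta x_k\|^2}{\rho_k^3}\Big). \tag{14}
$$

Under (13) the kicker function vanishes near $x_k$. The rail gradients and the vectors $\mathbf n_i$ are radial. Therefore $|\Delta^\perp|\le\Lambda P^3\eta_t$ and $|\Delta S_k|\le2\Lambda P^3\eta_t$.

Multiply (14) by $r_k$ and take expectations. By (11), the remainder contributes $O(\Lambda^3\eta_t/P)\le h\eta_t$. By (9) and (13), the first term contributes

$$
\eta_t\big(m(\mathcal T_{k+1}-\mathcal T_k)+O(h)\big).
$$

For the second term, put $\varphi_e=\psi_k-P\rho_k/r_k+e\pi/2$. Motor $(k,e)$ has tangential derivative $-(r_k/\rho_k)P^3\sin\varphi_e$ and radial derivative $P^4\sin\varphi_e$. The products involving $\mathbf n_i$ cancel because $\sum_e\sin\varphi_e=0$. Since $\sum_e\sin^2\varphi_e=2$, the motors contribute

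$$
-2\eta_t^2N_0P^7m_2\,r_k/\rho_k+O_R(\varepsilon\eta_t^2)
$$

to $\mathbb E_t[\Delta^\perp\Delta^\parallel]$. Couplings and anchors contribute $O(\Lambda^2\eta_t^2)$. Rails, kickers and disturbances contribute $O_R(\varepsilon\eta_t^2)$. Using (11) again, we conclude that

$$
\mathbb E_t\Delta S_k=\eta_t\big(m(\mathcal T_{k+1}-\mathcal T_k)+F_k+O(h)\big),\qquad F_k=\frac{2N_0P^7m_2\eta_t}{r_k}. \tag{15}
$$

Here $0\le F_k=O(n^{-3})$ and $F_{k_0}\gtrsim n^{-3}$. By (10), the same formula holds for the wheel with $F_0=0$.

*Step 3: no gear slips forward.* Let $1\le k\le k_0$ and $Z=S_k-S_{k-1}$. Whenever $Z/r_k\in[0,h]+2\pi\mathbb Z$, we have $\mathcal T_k=A_k$. In that case (15) gives

$$
\frac{\mathbb E_t\Delta Z}{\eta_t}\le m(A_{k+1}-2A_k+A_{k-1})+O(n^{-3})=-\frac{2m}{9n^2}+O(n^{-3}).
$$

This uses only $\mathcal T_{k\pm1}\le A_{k\pm1}$, so it requires no information about gear $k_0+1$.

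For $k\ge3$, take $H=4\Lambda P^3$ and $\mathsf c\gtrsim n^{-2}$ in Lemma 2(c). Its error is $O(n^3\Lambda^2P^6\eta)<hr_k$. For $k\le2$ a coarse application suffices. In either case, take $\bar z$ to be the first multiple of $2\pi r_k$ that is at least the starting value of $Z$. It follows that $Z$ increases by at most $7r_k$.

*Step 4: the wheel advances.* Sum (15) over $0\le k\le k_0$. The tensions telescope to $m\mathcal T_{k_0+1}\ge-3h$, so

$$
\mathbb E_t\Delta\sum_{k=0}^{k_0}S_k\gtrsim n^{-3}\eta_t.
$$

By a coarse application of Lemma 2(a), the sum increases by $\gtrsim n^{-4}\bar\tau=n^2L$ during the rest of the subinterval. By Step 3, each $S_k$ increases by at most $14$ more than $S_0$ does. Hence $S_0$ increases by $\gtrsim nL$, which exceeds $2L$. ∎

### D. The Wheel

In this subsection $t_0\le t\le t^\dagger$, and an integer subscript $I$ on a channel variable is read modulo $D$. By (10) and Lemma 2(a), $S_0$ increases by at most $5\tau+1$ in any interval of duration $\tau$.

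**Lemma 6.** *For $I\ge-1$ and $t_{I-3}\le t<t_{I+2}$,*

$$
V_I^--Y_I\ge\tfrac34p_I-h/3,\qquad W_I\ge-h. \tag{16}
$$

*Consequently $m\ge-h$ at all times in $[t_0,t^\dagger]$.*

*Proof.* We first show that the channel has recovered from its previous pulse:

$$
Y_I\le h/8\quad\text{and}\quad W_I\ge-h/3\qquad\text{at time }t_{I-3}. \tag{17}
$$

While $p_I=0$, Lemma 3(c) gives $V_I^-=O_R(\varepsilon)$. On such an interval, apply Lemma 2(b) to $Y_I$ with threshold $h/10$, and then to $-W_I$ with threshold $h/4$. If $p_I=0$ throughout $[t_0,t_{I-3})$, these applications and Lemma 3(b) give (17).

Otherwise, the last earlier round with $p_I>0$ had $y<I-D+3$. The speed bound shows that the duration since then is at least $(D-7)L/5\gtrsim n^{24}\bar\tau$. By (7), $\beta_t\ge\alpha_t$ and Lemma 3(a), the two applications need only duration $O(\bar\tau/h)=O(n^{20}\bar\tau)$. Thus (17) holds again.

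Now let $t_{I-3}\le t<t_{I+2}$. By (W3), the duration since $t_{I-3}$ is at most $11\bar\tau$. Equation (7), Lemma 3 and Lemma 2(a) give

$$
Y_I(t)\le h/8+0.12\max_{t_{I-3}\le u\le t}p(y_u-I)^2+O_R(\varepsilon).
$$

The function $p$ is Lipschitz and nondecreasing on $(-\infty,2]$. By (W2), the maximum is at most $2p_I(t)+O(n^{-24})$. Hence $Y_I\le0.24p_I+h/4$. Lemma 3(c) now gives the first inequality of (16). The second follows from (17) and Lemma 2(b), applied to $-W_I$ with threshold $h/2$.

Finally, a nonzero window corresponds to an integer $I\ge-1$ with $|y_t-I|<1$. By (W2), this implies $t_{I-3}\le t<t_{I+2}$. Thus $m\ge-h$. ∎

### E. Proof of Theorem 2

We show that each monitored condition holds with a margin.

*Condition (W2).* By Lemma 6 and (10), $\mathbb E_t\Delta S_0\ge-O(h)\eta_t$. By (W3), the running maximum of $y$ was attained within the last $2\bar\tau+1$ units of duration. Lemma 2(a) bounds the drop from that maximum by $O(h\bar\tau/L)=O(n^{-14})$.

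*Condition (W3).* Suppose that $I\ge0$, $t_I\le t<t_{I+1}$ and $\tau_t-\tau_{t_I}>2\bar\tau$. Throughout $[t_I,t]$ we have $y\in[I-2n^{-12},I+1)$. Only the channels $I-1,I,I+1$ can have nonzero windows, and all three have pulse equal to $1$.

By (16), these channels satisfy $V_j^--Y_j\ge0.7$ and start with $W_j\ge-h$. Apply Lemma 2(b) to $-W_j$ with threshold $-1/5$ and $\mathsf c=1/2$. Since $\beta_t\ge\alpha_t$, after duration $\bar\tau$ we obtain

$$
W_j\ge1/400-h-\iota^2\ge1/500.
$$

Lemma 5 applies to the rest of the interval, so $y$ increases there by more than $2$. This is a contradiction. Hence (W3) holds with $2\bar\tau$ in place of $2\bar\tau+1$.

*Condition (W1).* By (W2) and (W3), $S_0$ increases by at least $L(\tau/(3\bar\tau)-3)$ in any interval of duration $\tau$. While $\rho_0-R>hR/2$, equation (10) and $m\ge-h$ give

$$
\mathbb E_t\Delta(2R\rho_0+S_0)\le\eta_t\big(m(\mathcal T_1-2)+O(h)\big)\le O(h)\eta_t.
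$$

On such an interval, Lemma 2(a) bounds the increase of $2R\rho_0$ by

$$
O(h)\tau+1-\frac{\tau}{3n^6}+3L\le3L+1.
$$

Since $|\rho_0-R|=O_R(\varepsilon)$ at $t_0$, we get $\rho_0-R\le hR/2+2$. The same argument for $-2R\rho_0+S_0$ gives $R-\rho_0\le hR/2+2$.

*Condition (B).* Lemmas 3 and 4 cover every variable except $x_0$. Up to $t_0$ we have $\|x_0\|=O_R(\varepsilon)$, and on $[t_0,t^\dagger]$ we have (W1). After $t^\dagger$, the total movement of $x_0$ is at most $2^n\iota^{-3}r_K\le\iota^7$. Thus at all times

$$
|\rho_0-R|\le hR+1. \tag{18}
$$

All these margins exceed the change possible in one round. Conditions (W1)–(W3) hold at $t_0$ by Lemma 3(b). There can therefore be no first violation, and (18) and Lemma 3 hold for all $t\le2^n$. In the Markovian setting, the weights $(z,x)$ in the middle of a round differ from those at its start by at most $\iota^2$.

The wheel's circle is centered at $(-R,0)$. Hence (18) gives

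$$
Q_{\theta_t}(d,a^*)=x_0^{(1)}/R\le h+2/R\le0.1.
$$

This inequality is preserved by convex combinations. Since $Q^*(d,a^*)=1$, inequality (20) below gives $J\ge0.81\lambda$ at every such point. Theorem 1(a) and (b) then give $\|\nabla J\|^2\ge n^{-3\kappa}$.

For $\kappa$ large, the condition $\sum_{u<t}\alpha_u\ge n^\kappa$ in the original units implies that round $t_0$ has passed. The other non-null action at $d$ then has estimated value $z/2\ge0.49$. Thus $\pi_{\theta_t}(a^*|d)\le e^{-0.39\sigma}$. By Theorem 1(d), the loss in expected return is at least $(1-e^{-0.39\sigma})/6\ge1/7$. ∎

## Appendix B. Proof of Theorem 1

We return to the scaled features of $\mathcal M_n$. They have norm at most $1$, and the rewards lie in $[-1,1]$. Call the $(z,x)$ coordinates block 1 and the channel coordinates block 2.

Pairs that move to the terminal state have features in block 1. The states $(j,b)$ have $2D$ linearly independent features in block 2. Hence the probability of reaching each nonterminal state is linear in the features. The rewards are linear by (4), so $\mathcal M_n$ is a linear MDP. Part (d) also follows from (4).

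*Part (a).* The numbers of states, actions and features are polynomial by construction. The matrix $C$ is block diagonal, with blocks $C_1,C_2$. The block $C_2$ is diagonal, with entries $\varsigma^2/(6D)$ and $\varsigma^2\nu_2^2/(6D)$.

For $C_1$, the anchors control $z$ and every gear coordinate. By (5), some action at a clock state has $Q_\theta\ge\varsigma\iota\|x_0\|/(2R)$, which controls the wheel. Every nonterminal state-action pair has inverse polynomial probability. Therefore $1/\lambda$ is polynomial in $n$. Since $|Q^*|\le1$, we also have $\|\theta^*\|\le\lambda^{-1/2}$.

*Part (b).* Let $e_1,e_2$ be the blocks of $\theta-\theta^*$, and let $\bar g(\theta)=\mathbb E_\mu[\delta\phi]$. Its first block is $-C_1e_1$. Its second block is $-C_2e_2$ plus a function of $e_1$. Thus $\bar g$, and hence $J$, has exactly one zero. For $\sigma=\infty$ this zero is $\theta^*$.

Every generalized Jacobian of $\bar g$ has the form

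$$
\mathsf A=\begin{pmatrix}-C_1&0\\ \mathsf B&-C_2\end{pmatrix},\qquad\|\mathsf B\|\le1+2n. \tag{19}
$$

The bound on $\mathsf B$ follows from the bound on the weights in (6), which holds for every $\sigma$. Hence $\|\mathsf A^{-1}\|\le(3+2n)/\lambda^2$. Since $\nabla J=2\mathsf A^\top C^{-1}\bar g$ and $\|C\|\le1$,

$$
\|\nabla J\|^2\ge\frac{4\lambda^4}{(3+2n)^2}J.
$$

The feature of $(d,a^*)$ lies in block 1, so we also obtain

$$
J(\theta)\ge e_1^\top C_1e_1\ge\lambda\,\big(Q_\theta(d,a^*)-1\big)^2. \tag{20}
$$

*Part (c).* Let Q-learning use a constant step-size $\alpha\le1/6$. A block 1 sample replaces $e_1$ by $e_1-\alpha\phi\phi^\top e_1$. Hence

$$
\mathbb E\|e_{1,t}\|^2\le(1-\alpha\lambda)^t\|e_{1,0}\|^2.
$$

For a block 2 sample, the TD error is the sum of three terms. They are $-\phi^\top e_2$, a term of size at most $\|e_1\|$, and a conditionally centered term of size at most $2$. Therefore

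$$
\begin{aligned}
\mathbb E_t\|e_{2,t+1}\|^2&\le\|e_2\|^2-2\alpha e_2^\top C_2e_2+2\alpha\|e_1\|\|e_2\|+3\alpha^2\big(e_2^\top C_2e_2+\|e_1\|^2+4\big)\\
&\le(1-\alpha\lambda)\|e_2\|^2+\frac{3\alpha}\lambda\|e_1\|^2+12\alpha^2.
\end{aligned}
$$

Iterating the two inequalities gives

$$
\mathbb E\|\theta_T-\theta^*\|^2\le\Big(1+\frac{3\alpha T}\lambda\Big)(1-\alpha\lambda)^{T-1}\|\theta_0-\theta^*\|^2+\frac{12\alpha}\lambda.
$$

Taking $\alpha=2\log T/(\lambda T)$ and $\kappa$ sufficiently large proves (c). ∎
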